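# A Lie Bracket Obstruction and Sharp Approximation Rates for Controlled Semiautonomous ReLU Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the width estimate $\mathcal O(P^{-1/2}+Q^{-1/2})$ of Jha and George for controlled semiautonomous neural ordinary differential equations (controlled SA-NODEs) can be improved for smooth systems. The activation is ReLU, and the initial states fill a compact set with nonempty interior. To each $C^2$ control-affine system we attach a generically nonzero quantity, its bracket defect. If the defect is nonzero somewhere in the open region swept by the uncontrolled flow, then every network of total width $N$ has worst-case trajectory error at least of order $N^{-2}$ over bounded controls. Over controls of bounded $p$-variation, the lower bound is $N^{-2-1/p}$. No bound on the weights is assumed. The first order is attained for $C^\infty$ systems and the second for entire systems. For an entire drift and a constant control operator, the condition is also necessary: when the defect vanishes, the error over all bounded controls is $\mathcal O(N^{-3})$.

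## 1. Introduction

### 1.1. Controlled semiautonomous neural ordinary differential equations

A neural ordinary differential equation uses a neural network as the vector field of a dynamical system [3]. In the semiautonomous architecture of Li, Liu, Liverani and Zuazua [2], this network is shallow, its weights are constant, and time is an additional input. Jha and George [1] adapted the architecture to control-affine systems

$$\dot z=f(z,t)+G(z,t)u(t),\qquad z(0)=z_0\in\mathbb R^d. \tag{1}$$

Their model is

$$\dot y=f_\Theta(y,t)+G_\Phi(y,t)u(t),\qquad y(0)=z_0, \tag{2}$$

where $f_\Theta$ and $G_\Phi$ are shallow ReLU networks of widths $P$ and $Q$. Under Sobolev regularity, they bound the trajectory error by $C(P^{-1/2}+Q^{-1/2})$. One pair of networks serves all initial states in a compact set and all controls with $|u|\le M$.

### 1.2. The cost of uniformity in the control

We ask which rates are compatible with this uniformity in $u$. A shallow ReLU network of width $N$ cannot approximate a non-affine $C^2$ function faster than $N^{-2}$ [4, Theorem 6]. This fact does not answer the question, for two reasons.

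First, errors in the vector field may cancel along trajectories. For the controlled pendulum, we shall see that they can be made to cancel for all bounded controls at once. The bound $N^{-2}$ is therefore false for trajectories in general.

Second, large weights allow arbitrarily fast motion in thin regions. Such motion could conceivably correct errors committed elsewhere.

We identify an obstruction that survives both effects. A control that switches at the scale of the linear regions of the network detects Lie brackets. The derivative of the bracket of two affine fields is the commutator of their Jacobians. For the fields of (1) there is an additional term, which we call the *bracket defect* $\mathcal K$. A nonzero defect produces errors that accumulate, whatever the weights.

### 1.3. Related literature

The closest works are [1, 2], whose trajectory estimates are upper bounds obtained from approximation of the field and Grönwall's inequality. At the level of fields, Siegel [5] improved the uniform rate for Barron functions of $n$ variables to $N^{-1/2-3/(2n)}$. Siegel and Xu [6] reached $N^{-2}\log N$ in $L^2$ for sufficiently smooth functions by approximating Fourier modes with splines. Our Theorem 5.3(i) is a simple variant of their idea, included to show sharpness. Interpolation and generalization for SA-NODEs are studied in [7], and rates for flows with time-dependent weights in [8, 9].

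Concerning lower bounds, Li and Matzakos [10] pass from closeness of uncontrolled flows to closeness of fields. Their estimate loses a square root and assumes a $C^2$ bound on the learned field, which is unavailable here. We know of no earlier width lower bound for (2) with unrestricted weights.

Several classical ideas enter our proofs. Oscillating inputs are known to generate Lie brackets [11]. Our auxiliary functions are storage functions in the sense of Willems [12], with a switching cost as in [13]. The use of $p$-variation to estimate oscillatory integrals goes back to Young [14].

**Main contributions.** The following results hold for ReLU networks with arbitrary weights, for systems with bounded trajectories, and for compact sets of initial states with nonempty interior.

1. If a $C^2$ system has nonzero bracket defect at a point of the open region swept by its uncontrolled flow, the error over bounded controls is at least of order $(P+Q)^{-2}$. For $C^\infty$ systems, this order is attained with $P=Q$.
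2. Under the same condition, the error over controls of bounded $p$-variation is at least of order $(P+Q)^{-2-1/p}$. For entire systems, this order is attained with $P=Q$. Thus every exponent in $[2,3]$ is optimal for some class of controls.
3. For entire $f$ and constant $G$, the optimal error over bounded controls with $P=Q=N$ has order $N^{-2}$ if and only if the matrix $D_xf\,G$ is nonconstant. Otherwise it is $\mathcal O(N^{-3})$. Both benchmarks of [1] belong to this exceptional class.

**Organization of the paper.** Section 2 fixes the framework. Section 3 derives estimates that hold for arbitrary weights, and Section 4 uses them to prove the lower bound. Section 5 contains the matching constructions. Section 6 treats benchmark systems, and Section 7 concludes.

## 2. Framework and the Bracket Defect

### 2.1. Notations

Put $n=d+1$ and write $\zeta=(x,t)\in\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure. A vector field $Y$ acts on functions by $YV=Y\cdot\nabla V$. A function on $\mathbb R^n$ is *entire* if it extends holomorphically to $\mathbb C^n$. For $1\le p<\infty$, set

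$$\operatorname{Var}_p(u)=\sup_{t_0<\dots<t_k}\Big(\sum_{i}|u(t_{i+1})-u(t_i)|^p\Big)^{1/p}.$$

The symbol $\asymp$ denotes two-sided bounds with constants independent of the widths. We set $1/\infty=0$.

### 2.2. Control-affine systems and admissible controls

Fix $d,m\ge1$ and $T,M>0$. Let $\mathcal U_M^\infty$ be the set of measurable $u:[0,T]\to\mathbb R^m$ with $|u|\le M$. This is the class used in [1]. For $p<\infty$, let

$$\mathcal U_M^p=\{u\in\mathcal U_M^\infty:\operatorname{Var}_p(u)\le M\}.$$

The following assumption is in force unless stated otherwise.

**Assumption 2.1.** The maps $f:\mathbb R^n\to\mathbb R^d$ and $G:\mathbb R^n\to\mathbb R^{d\times m}$ are $C^2$. The set $K\subset\mathbb R^d$ is compact and has nonempty interior. The solutions of (1) with $z_0\in K$ and $u\in\mathcal U_M^\infty$ exist on $[0,T]$ and are uniformly bounded.

The last condition follows from the global Lipschitz hypothesis of [1]. Fix a closed ball $\mathbb B\subset\mathbb R^n$, centered at the origin, that contains the closed $1$-neighborhoods of the graphs of all these solutions. If $\phi_t$ is the flow of (1) with $u=0$, we define the open set

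$$\mathcal R=\{(\phi_t(x),t):x\in\operatorname{int}K,\ 0<t<T\}.$$

### 2.3. Controlled SA-NODEs and their best error

Let $\sigma$ be the componentwise ReLU. As in [1],

$$f_\Theta(x,t)=\sum_{i=1}^P W_i\circ\sigma(A_i^1x+A_i^2t+B_i),\qquad G_\Phi(x,t)=\sum_{j=1}^Q\widetilde W_j\circ\sigma(\widetilde A_j^1x+\widetilde A_j^2t+\widetilde B_j).$$

Here $W_i\in\mathbb R^d$ and $\widetilde W_j\in\mathbb R^{d\times m}$, the arguments of $\sigma$ lie in $\mathbb R^d$, and $\circ$ multiplies each row by the corresponding activation. Both networks are globally Lipschitz. They are affine on each cell of an arrangement of at most $d(P+Q)$ hyperplanes in $\mathbb R^n$, which we call *kink hyperplanes*. We study

$$\mathcal E_p(P,Q)=\inf_{\Theta,\Phi}\ \sup_{z_0\in K,\ u\in\mathcal U_M^p}\ \max_{0\le t\le T}|y(t)-z(t)|,$$

where the infimum runs over all real weights.

### 2.4. The bracket defect

For a control value $a\in\mathbb R^m$, define the space-time fields

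$$X_a=(f+Ga,1),\qquad Y_a=(f_\Theta+G_\Phi a,1),\qquad e_a=Y_a-X_a.$$

**Definition 2.2.** The bracket defect of (1) is the matrix field $\mathcal K(a,a')$ given by

$$\mathcal K(a,a')\,\xi=D^2X_{a'}(X_a,\xi)-D^2X_a(X_{a'},\xi),\qquad \xi\in\mathbb R^n.$$

We say that $\mathcal K$ is nonzero at $\zeta$ if $\mathcal K(a,a')(\zeta)\ne0$ for some $a,a'\in\mathbb R^m$.

With $[X,X']=DX'\,X-DX\,X'$, we have

$$\mathcal K(a,a')=D[X_a,X_{a'}]-(DX_{a'}DX_a-DX_aDX_{a'}).$$

Since $\mathcal K(a,a')$ is polynomial in $(a,a')$, the values in Definition 2.2 can be chosen arbitrarily small.

**Remark 2.3.** If $G$ is constant, then $\mathcal K(a,a')$ is the space-time Jacobian of $(D_xf\,G(a-a'),0)$. In this case $\mathcal K\equiv0$ exactly when $D_xf\,G$ is constant.

In general, $\mathcal K$ is a nontrivial polynomial in the $2$-jet of $(f,G)$. It is therefore nonzero at a given point of $\operatorname{int}K\times\{0\}$ for an open dense set of jets. By continuity, it is then nonzero at a point of $\mathcal R$.

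## 3. A Priori Estimates for Arbitrary Weights

### 3.1. Grids and switching controls

Fix $p\in[1,\infty]$ and distinct $a,a'\in\mathbb R^m$ of norm at most $M/4$. Fix concentric closed cubes $U_1\subset U_3\subset U_5\subset\mathcal R$, parallel to the axes, with sides $\varrho$, $3\varrho$ and $5\varrho$. Consider a model (2) and put

$$N=P+Q,\qquad L=2d(n+1)N,\qquad h=\varrho/L,\qquad \mu=N^{-1/p},\qquad b=a+\mu(a'-a).$$

In this section and in Lemma 4.1, we assume that $N$ is large and that

$$\sup_{z_0\in K,\ u\in\mathcal U_M^p}\ \max_t|y(t)-z(t)|\le\varepsilon,\qquad 0<\varepsilon\le h^2. \tag{3}$$

Constants may depend on the fixed data, but not on $N$, $\varepsilon$ or the weights. The symbol $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $\varepsilon$ and in the weights.

Divide $U_3$ into closed cubes $B$ of side $h$, with centers $\zeta_B=(x_B,t_B)$. Call $B$ *good* if it lies in $U_1$ and meets no kink hyperplane. Let $\mathcal G$ be the set of good cubes. A hyperplane meets at most $n+1$ cubes in each column parallel to the axis along which its normal has its largest component. Hence

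$$\#\mathcal G\ge L^n-dN(n+1)L^{n-1}=L^n/2. \tag{4}$$

A *schedule* is a possibly empty list $\tau=(\tau_1\le\dots\le\tau_k)$ in $[0,T]$ of length $|\tau|=k\le N$. For $c\in\{a,b\}$, let $u_{c,\tau}(t)$ equal $c$ when $\#\{j:\tau_j\le t\}$ is even, and the other element of $\{a,b\}$ when it is odd.

### 3.2. Estimates along trajectories and on good cubes

**Lemma 3.1.** *Let $\zeta=(x,s)\in U_5$ and $u=u_{c,\tau}$. Let $\gamma$ solve $\dot\gamma=Y_{u(t)}(\gamma)$ with $\gamma(s)=\zeta$. Then $\gamma([s,T])\subset\mathbb B$ and*

$$\Big|\int_s^t e_{u(t')}(\gamma(t'))\,dt'\Big|\le C_0\varepsilon,\qquad s\le t\le T. \tag{5}$$

*If $u\equiv c$, then also*

$$|\gamma(t)-\zeta-(t-s)X_c(\zeta)|\le Ch^2,\qquad s\le t\le s+2h. \tag{6}$$

*Proof.* Let $\widehat\phi_s$ be the flow of (2) with $u=0$. For large $N$, every $(x',s)$ with $|x'-x|\le\varepsilon$ lies in $\mathcal R$. By (3), the continuous map

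$$x'\mapsto x+x'-\widehat\phi_s(\phi_s^{-1}(x'))$$

sends the closed $\varepsilon$-ball about $x$ into itself. Brouwer's theorem therefore gives $z_0\in K$ with $\widehat\phi_s(z_0)=x$.

The control $u\mathbf 1_{[s,T]}$ belongs to $\mathcal U_M^p$. Indeed, for $p<\infty$ its $p$-variation is at most $M/4+N^{1/p}|b-a|\le M$. Let $\Gamma(t)=(z(t),t)$ be the true trajectory with this control and initial state $z_0$. By (3), $|\gamma-\Gamma|\le\varepsilon$ on $[s,T]$, so $\gamma$ stays in $\mathbb B$. Moreover,

$$\int_s^t e_u(\gamma)=\big[\gamma-\Gamma\big]_s^t-\int_s^t\big(X_u(\gamma)-X_u(\Gamma)\big).$$

The true fields are uniformly Lipschitz on $\mathbb B$, and (5) follows.

If $u\equiv c$, then $\gamma(t)-\zeta=\int_s^tX_c(\gamma)+\mathcal O(\varepsilon)$. For $t\le s+2h$, this first gives $|\gamma(t)-\zeta|\le Ch$ and then gives (6). ∎

**Lemma 3.2.** *For $B\in\mathcal G$, $c\in\{a,b\}$ and $j=0,1,2$,*

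$$\|D^je_c\|_{C(B)}\le h^{2-j}\big(C\varepsilon h^{-3}+o(1)\big). \tag{7}$$

*In particular, $|Y_c-X_c(\zeta_B)|\le Ch$ and $|DY_c|\le C$ on $B$.*

*Proof.* On $B$ we have $D^2e_c=-D^2X_c$. The quadratic Taylor polynomial $\pi$ of $e_c$ at $\zeta_B$ therefore satisfies $\|D^j(e_c-\pi)\|_{C(B)}\le h^{2-j}o(1)$. Equivalence of norms on quadratic polynomials gives $\|D^j\pi\|_{C(B)}\le Ch^{-j}\|\pi\|_{C(B)}$.

Put $\overline X=X_c(\zeta_B)$ and fix a small constant $\alpha>0$. Let $\zeta$ lie in the cube of side $h/2$ concentric with $B$. By (6), the trajectory of $Y_c$ from $\zeta$ and the segment $\zeta+t\overline X$ both stay in $B$ for a time $\alpha h$, at distance at most $Ch^2$ from each other. Thus (5) yields

$$\Big|\frac1{\alpha h}\int_0^{\alpha h}\pi(\zeta+t\overline X)\,dt\Big|\le \frac{C\varepsilon}{h}+h^2o(1)+Ch\|\pi\|_{C(B)}.$$

After rescaling $B$ to the unit cube, the averaging operator on the left acts on quadratic polynomials as

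$$I+\tfrac\alpha2\partial_{\overline X}+\tfrac{\alpha^2}6\partial_{\overline X}^2.$$

This is the identity plus a bounded nilpotent operator, so its inverse is bounded. Hence $\|\pi\|_{C(B)}$ is at most a constant times the right-hand side above. Absorbing the last term proves (7). The final assertion follows from $\varepsilon\le h^2$. ∎

### 3.3. A flux inequality

We shall need to convert bounds along neural trajectories into bounds with respect to Lebesgue measure. This would normally require a bound on the Jacobian of the neural flow. The next two lemmas use convexity of the cells instead.

In both lemmas, $c\in\{a,b\}$ and $w$ is a Lipschitz function on $U_5$ such that

$$|w|\le1,\qquad Y_cw\ge0\quad\text{a.e.} \tag{8}$$

No estimate depends on the Lipschitz constant of $w$.

The kink hyperplanes divide each grid cube $B$ into convex cells. Let $\mathfrak e(B)$ be the sum, over these cells, of the $\mathcal H^{n-2}$-measures of their $(n-2)$-dimensional faces. Set

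$$I_B=\int_BX_c(\zeta_B)\cdot\nabla w.$$

**Lemma 3.3.** *Every grid cube $B\subset U_3$ satisfies $I_B\ge-Ch^2\,\mathfrak e(B)$.*

*Proof.* Apply the volume-preserving shear that fixes the hyperplane $t=t_B$ pointwise and turns $X_c(\zeta_B)$ into $\partial_t$. The shear and its inverse have bounded Lipschitz constants. In the new coordinates, write $Y_c=(v,1)$. The *shadow* of a set is its projection onto the $x$-space.

By (6), there is $\eta=C_1h^2$ with the following property.

(S) If a trajectory of $Y_c$ starts over the shadow of $B$ at a time in $[t_B-h,t_B+h]$, then its $x$-coordinate stays within $\eta$ of its initial value for a time $2h$.

**Step 1 (reduction to prisms).** The shadows of the lower facets of a cell tile the shadow of the cell, and so do the shadows of its upper facets. Intersecting the two tilings divides the cell, up to a null set, into prisms

$$\Pi=\{(x,t):x\in\Omega,\ \ell_0(x)\le t\le\ell_1(x)\}.$$

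Here $\Omega$ is an open convex polytope, and $\ell_0<\ell_1$ are affine on $\Omega$. Write $\operatorname{per}\Omega=\mathcal H^{d-1}(\partial\Omega)$.

For a given cell, the bases $\Omega$ are disjoint, and their boundaries lie in the shadows of its $(n-2)$-faces. Moreover, $\mathcal H^{d-1}$-almost every point lies on at most two of these boundaries. Summing over all prisms of $B$ gives $\sum\operatorname{per}\Omega\le C\mathfrak e(B)$. It therefore suffices to prove

$$\int_\Pi\partial_tw\ge-C\eta\operatorname{per}\Omega. \tag{9}$$

Put $H=\ell_1-\ell_0$ and $\ell_\theta=\ell_0+\theta H$. We use coordinates $(x,\theta)\in\Omega\times[0,1]$ on $\Pi$, with $t=\ell_\theta(x)$. Since $Y_c$ is affine on $\Pi$, the function $v(x,\theta)$ is affine in each of $x$ and $\theta$ separately. Along trajectories in $\Pi$,

$$\dot\theta=\lambda/H,\qquad\text{where }\lambda(x,\theta)=1-\nabla\ell_\theta\cdot v(x,\theta).$$

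The function $\lambda$ is affine in $x$. Let $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$.

**Step 2 (positivity of $\lambda$ on $\Omega_{2\eta}\times[0,1]$).** Fix $\theta$ and a closed ball of radius $\eta$ in $\Omega$, with center $x_0$. By (S), the trajectory from $(x_0,t_B-h)$ stays over this ball until time $t_B+h$. It passes from below the graph of $\ell_\theta$ to above it. At the first contact, $\lambda\ge0$. Furthermore, $\lambda(\cdot,\theta)$ is not identically zero. Otherwise $Y_c$ would be tangent to the graph, and uniqueness of solutions would exclude a first contact.

Suppose that $\lambda(\cdot,\theta)\le0$ somewhere in $\Omega_{2\eta}$. Being affine and nonzero, it is then negative at some $x\in\Omega_{2\eta}$. It is consequently negative on some closed ball of radius $\eta$ with $x$ on its boundary. This ball lies in $\Omega$, contradicting the preceding paragraph.

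Trajectories in $\Pi$ over $\Omega_{2\eta}$ can thus be parametrized by $\theta$. They satisfy

$$\frac{dx}{d\theta}=\beta(x,\theta),\qquad \beta=\frac{Hv}{\lambda}.$$

**Step 3 (an integral bound at a fixed point).** Put $\eta'=(\sqrt d+1)\eta$ and $\Omega^*=\Omega_{2\eta+2\eta'}$. We claim that

$$\int_0^1|\beta(x,\theta)|\,d\theta\le C\eta\qquad\text{for }x\in\overline{\Omega^*}. \tag{10}$$

Fix $x$ and a component $i$. The $d+1$ functions $v_i(x,\theta)$ and $\partial_{x_j}v_i(x,\theta)$ are affine in $\theta$. Hence $[0,1]$ splits into at most $d+2$ intervals on which none of them changes sign.

Let $[\theta',\theta'']$ be such an interval. We assume that $v_i(x,\cdot)\ge0$ there; otherwise we argue with $-v_i$. Choose $\varsigma\in\{-1,1\}^d$ such that $\varsigma_j\partial_{x_j}v_i\ge0$ on the interval for all $j$. Follow the trajectory $\widehat x(\theta)$ with $\widehat x(\theta')=x+\eta\varsigma$. While it is in $\Pi$, property (S) gives

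$$|\widehat x(\theta)-x|\le\eta',\qquad \varsigma_j(\widehat x_j(\theta)-x_j)\ge0.$$

It thus stays over a compact subset of $\Omega_{2\eta}$ and reaches $\theta''$. Along it, $v_i(\widehat x(\theta),\theta)\ge v_i(x,\theta)$.

The functions $H$ and $\lambda(\cdot,\theta)$ are positive and affine on the open ball of radius $2\eta'$ about $x$. Their values at $\widehat x(\theta)$ are therefore between $1/2$ and $3/2$ times their values at $x$. Consequently,

$$\int_{\theta'}^{\theta''}|\beta_i(x,\theta)|\,d\theta\le3\int_{\theta'}^{\theta''}\beta_i(\widehat x(\theta),\theta)\,d\theta=3\big(\widehat x_i(\theta'')-\widehat x_i(\theta')\big)\le3\eta.$$

This proves (10).

**Step 4 (the divergence of $\beta$).** Take a chord of $\overline{\Omega^*}$ parallel to the $i$th axis, parametrized affinely by $q\in[0,1]$. Fix $\theta$ and regard $H$, $v_i$ and $\lambda$ as affine functions of $q$. Expand $Hv_i$ in terms of endpoint values. Since $\lambda(q)$ is at least each of $(1-q)\lambda(0)$, $q\lambda(1)$ and $q(1-q)\max\lambda$, we get

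$$|\beta_i(q)|\le|\beta_i(0)|+|\beta_i(1)|+\frac{2\max H\,\max|v_i|}{\max\lambda}.$$

At both $q=1/3$ and $q=2/3$, we have $H\ge\frac13\max H$. At one of these points, $|v_i|\ge\frac13\max|v_i|$. Therefore

$$\max_q|\beta_i(q)|\le18\sum_{j=0}^3|\beta_i(j/3)|.$$

The derivative of $\beta_i$ in $q$ has a numerator of degree at most two. Thus $\beta_i$ has at most three monotone pieces, and its variation on the chord is at most $6\max_q|\beta_i|$. The four points $j/3$ do not depend on $\theta$. By (10), the integral of this variation in $\theta$ is at most $C\eta$.

The projection of $\Omega^*$ onto a coordinate hyperplane has measure at most $\operatorname{per}\Omega$. Integrating over chords and summing over $i$ gives

$$\int_0^1\!\!\int_{\Omega^*}|\operatorname{div}_x\beta|\le C\eta\operatorname{per}\Omega. \tag{11}$$

**Step 5 (conclusion).** Let $\widetilde w(x,\theta)=w(x,\ell_\theta(x))$. The left-hand side of (9) equals $\int_\Omega[\widetilde w(x,1)-\widetilde w(x,0)]\,dx$. By convexity,

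$$\operatorname{vol}(\Omega\setminus\Omega^*)\le C\eta\operatorname{per}\Omega,\qquad \operatorname{per}\Omega^*\le\operatorname{per}\Omega.$$

The first inequality controls the integral over $\Omega\setminus\Omega^*$, including the case of empty $\Omega^*$.

Over $\Omega^*$, (8) and Step 2 give $\partial_\theta\widetilde w+\beta\cdot\nabla_x\widetilde w\ge0$ almost everywhere. Integration by parts yields

$$\int_{\Omega^*}[\widetilde w(x,1)-\widetilde w(x,0)]\,dx\ge-\int_0^1\!\!\int_{\Omega^*}|\operatorname{div}_x\beta|-\int_0^1\!\!\int_{\partial\Omega^*}|\beta|.$$

Now (10) and (11) give (9). ∎

**Lemma 3.4 (flux inequality).** *Under (8), $\displaystyle\sum_{B\in\mathcal G}\int_BY_cw\le C$.*

*Proof.* The cells of all grid cubes are the cells in $U_3$ of one arrangement of at most $CN$ hyperplanes, namely the kink and grid hyperplanes. Each $(n-2)$-face of a cell is the intersection of two of its facets. For a given pair of hyperplanes, almost every point of their intersection lies in such a face for at most four cells, one in each wedge. Hence

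$$\sum_B\mathfrak e(B)\le CN^2\le Ch^{-2}.$$

Fix a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $U_1$ and vanishes outside $U_3$. Consider the field that equals $\chi(\zeta_B)X_c(\zeta_B)$ on each grid cube and vanishes outside $U_3$. It jumps by $\mathcal O(h)$ across the grid faces, whose total area is $\mathcal O(1/h)$. The divergence theorem gives $|\sum_B\chi(\zeta_B)I_B|\le C$. By Lemma 3.3,

$$\sum_{B\in\mathcal G}I_B\le\sum_B\chi(\zeta_B)\big(I_B+Ch^2\mathfrak e(B)\big)\le C.$$

On a good cube, Lemma 3.2 and integration by parts give $|\int_BY_cw-I_B|\le Ch^n$. Summing over $\mathcal G$ completes the proof. ∎

## 4. The Lower Bound

### 4.1. Storage functions

We next show that, on good cubes, the field errors for the control values $a$ and $b$ are close to derivatives of nearly the same small function. Fix an index $l$ and let $E_c$ be the $l$th component of $e_c$.

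**Lemma 4.1.** *Under (3), there are Lipschitz functions $V_a,V_b$ on $U_5$ such that, for $c\in\{a,b\}$ and $r_c=E_c+Y_cV_c$,*

$$|V_c|\le C\varepsilon,\qquad |V_a-V_b|\le C\varepsilon h,\qquad \sum_{B\in\mathcal G}\|r_c\|_{L^1(B)}\le C\varepsilon. \tag{12}$$

*Proof.* With $u=u_{c,\tau}$ and $\gamma$ as in Lemma 3.1, define

$$J_{c,\tau}(\zeta)=\int_s^TE_{u(t)}(\gamma(t))\,dt,\qquad \kappa=\frac{2C_0\varepsilon}N,\qquad V_c^\pm=\sup_\tau\big(\pm J_{c,\tau}-\kappa|\tau|\big).$$

The functions $J_{c,\tau}$ have a common Lipschitz constant, which may depend on the weights. Thus $V_c^\pm$ is Lipschitz. Using (5), and the empty schedule for the lower bound, we get $|V_c^\pm|\le C_0\varepsilon$.

A schedule of length $N$ has value at most $-C_0\varepsilon$, so it is no better than the empty schedule. The supremum can therefore be restricted to $|\tau|\le N-1$. Adding a switch at time $0$ exchanges the roles of $a$ and $b$ at cost $\kappa$. Hence $|V_a^\pm-V_b^\pm|\le\kappa\le C\varepsilon h$.

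Now let $\gamma$ follow $Y_c$ from an interior point $\zeta=(x,s)$ of $U_5$, and let $s'>s$ be close to $s$. Replacing each $\tau_j$ by $\max\{\tau_j,s'\}$ makes the control equal to $c$ before $s'$ and leaves it unchanged afterwards. It follows that

$$V_c^\pm(\zeta)\ge\pm\int_s^{s'}E_c(\gamma)+V_c^\pm(\gamma(s')).$$

Letting $s'\downarrow s$, we obtain $Y_cV_c^\pm\pm E_c\le0$ almost everywhere.

Put $V_c=V_c^+$ and $w=-(V_c^++V_c^-)/(2C_0\varepsilon)$. The two inequalities give

$$0\le-r_c\le2C_0\varepsilon\,Y_cw\quad\text{a.e.}$$

Thus $w$ satisfies (8), and Lemma 3.4 gives the last estimate in (12). ∎

### 4.2. The main estimate

**Theorem 4.2 (lower bound for arbitrary weights).** *Let Assumption 2.1 hold, and suppose that $\mathcal K$ is nonzero at some point of $\mathcal R$. For every $p\in[1,\infty]$, there is $c_*>0$ such that*

$$\mathcal E_p(P,Q)\ge c_*(P+Q)^{-2-1/p}\qquad\text{for all }P,Q\ge1.$$

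*Proof.* Choose $a,a'$ and the cubes of Section 3.1 so that some entry $\mathcal K_{lk}(a,a')$ has constant sign and modulus at least $c_0>0$ on $U_1$. Suppose that (3) holds with $\varepsilon=\delta\mu h^2$. We shall reach a contradiction when $\delta\in(0,1)$ is a sufficiently small constant and $N$ is large.

**Step 1 (the defect on a good cube).** On $B\in\mathcal G$, consider the $C^1$ function

$$\omega=Y_aE_b-Y_bE_a=\mu\,(Y_aE_{a'}-Y_{a'}E_a).$$

The second equality holds because $Y_c$ and $E_c$ are affine in $c$. Since $h\le C\mu$, estimate (7) bounds the $C^1(B)$ norms of $e_a$ and $e_b$ by $\mu(C\delta+o(1))$. As $e_{a'}=e_a+\mu^{-1}(e_b-e_a)$, we have

$$\|e_a\|_{C^1(B)}+\|e_{a'}\|_{C^1(B)}\le C\delta+o(1).$$

If $\mathbf e_k$ is the $k$th basis vector, then

$$\partial_k(Y_aE_{a'})=D^2E_{a'}(Y_a,\mathbf e_k)+\nabla E_{a'}\cdot\partial_kY_a.$$

The same formula holds with $a$ and $a'$ exchanged. Substituting $D^2e_c=-D^2X_c$ and $Y_c=X_c+e_c$, we obtain

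$$\big|\mu^{-1}\partial_k\omega+\mathcal K_{lk}(a,a')\big|\le C\delta+o(1)\quad\text{on }B.$$

Let $\varphi\ge0$ be a rescaled smooth bump function supported in the interior of $B$, with $\int\varphi=h^n$ and $|D^j\varphi|\le Ch^{-j}$ for $j\le3$. For small $\delta$ and large $N$,

$$\Big|\int_B\omega\,\partial_k\varphi\Big|=\Big|\int_B\varphi\,\partial_k\omega\Big|\ge\frac{c_0}2\mu h^n. \tag{13}$$

**Step 2 (the commutator estimate).** Substitute $E_c=r_c-Y_cV_c$ for $c=a,b$. In the sense of distributions in the interior of $B$,

$$\omega=Y_ar_b-Y_br_a-[Y_a,Y_b]V_a-Y_aY_b(V_b-V_a).$$

On $B$, the fields $Y_a$, $Y_b$ and $[Y_a,Y_b]$ are affine, with bounded values and derivatives by Lemma 3.2. Pair the identity with $\partial_k\varphi$ and move all derivatives onto the test function. The first three terms involve at most two derivatives of $\varphi$. The last term involves three, but $|V_b-V_a|\le C\varepsilon h$. Hence

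$$\Big|\int_B\omega\,\partial_k\varphi\Big|\le Ch^{-2}\big(\|r_a\|_{L^1(B)}+\|r_b\|_{L^1(B)}+\varepsilon h^n\big). \tag{14}$$

**Step 3 (summation).** Sum (13) and (14) over $\mathcal G$. By (4) and (12),

$$\frac{c_0\varrho^n}4\,\mu\le C\varepsilon h^{-2}=C\delta\mu.$$

This is impossible for small $\delta$. Therefore $\mathcal E_p(P,Q)\ge\delta\mu h^2$ for all large $N$, which is the claimed order. The remaining widths are covered because $\mathcal E_p$ is nonincreasing in $P$ and $Q$. ∎

**Remark 4.3.** The assumption that $K$ has interior cannot be dropped. Consider $\dot z=(u,z_1^2,0)$, whose defect is nonzero everywhere, and take $K=\{0\}$. For every $\eta>0$, the system

$$\dot y=(u,\ y_3/\eta,\ 2\eta y_1u)$$

is a controlled SA-NODE with $P=Q=2$. Its solution is $y=(z_1,z_2,\eta z_1^2)$. Thus $\mathcal E_\infty(2,2)=0$. Here large weights read information that the model has stored at an arbitrarily small scale.

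**Remark 4.4.** Without the bracket condition, only a weaker bound remains. Suppose that $D^2f$ or $D^2G$ is nonzero at a point of $\mathcal R$. Choose $a$ and the cubes so that $|D^2X_a|\ge c_0>0$ on $U_1$. Under (3), estimate (7) with $j=2$ on a single good cube gives $c_0\le C\varepsilon h^{-3}+o(1)$. Hence $\mathcal E_p(P,Q)\ge c_*(P+Q)^{-3}$.

## 5. Matching Upper Bounds

### 5.1. Ridge expansions

Let $R$ be the radius of $\mathbb B$ and put $J=[-2R,2R]$. A *ridge expansion* of a scalar function $F$ is a representation on $\mathbb B$ of the form

$$F(\zeta)=\sum_j\psi_j(\xi_j\cdot\zeta),\qquad |\xi_j|\le2,\qquad \sum_j\Lambda_j^{1/4}<\infty,\quad\text{where }\Lambda_j=\|\psi_j\|_{C^2(J)}.$$

Let $C_X=\max\{|X_c(\zeta)|:\zeta\in\mathbb B,\ |c|\le M\}\ge1$. For a subspace $Z\subset\mathbb R^d$, set

$$\Xi_Z=\{(\xi',1):\xi'\perp Z,\ |\xi'|\le1/(2C_X)\}.$$

Every true trajectory crosses the hyperplanes with these normals transversally, since

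$$\tfrac12\le\xi\cdot X_c\le\tfrac32\quad\text{on }\mathbb B,\qquad \xi\in\Xi_Z,\ |c|\le M. \tag{15}$$

**Lemma 5.1.** *Every $F\in C^\infty(\mathbb R^n)$ has a ridge expansion. If $F$ is entire and invariant under translations by $Z\times\{0\}$, it has one with all $\xi_j\in\Xi_Z$.*

*Proof.* For the first assertion, multiply $F$ by a smooth cutoff equal to one on $\mathbb B$, and expand it in a real Fourier series on a larger cube. The coefficients decay faster than any power of the frequency.

For the second assertion, choose a basis of $Z^\perp\times\mathbb R$ inside $\Xi_Z$. Then $F$ is an entire function of the corresponding linear forms. It has at most $n^k$ Taylor monomials of degree $k$, with coefficients $\mathcal O(r^{-k})$ for every $r>0$. To each monomial $s_1\cdots s_k$, with repetitions allowed, apply the polarization identity

$$s_1\cdots s_k=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}\frac{|I|^k}{k!}\Big(\frac1{|I|}\sum_{i\in I}s_i\Big)^k.$$

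The resulting directions lie in the convex set $\Xi_Z$, and $|I|^k/k!\le e^k$. Degree $k$ thus contributes at most $(2n)^k$ ridge functions. Each has $C^2(J)$ norm $\mathcal O((C/r)^k)$, with $C$ independent of $r$. Taking $r$ large gives the required summability. ∎

**Lemma 5.2.** *Let $F$ have a ridge expansion. For every $N\ge1$, there is a scalar ReLU network $F_N=\sum_jS_j(\xi_j\cdot\zeta)$ with at most $N$ neurons such that*

$$\operatorname{Lip}(F_N|_{\mathbb B})\le C,\qquad \|F-F_N\|_{C(\mathbb B)}\le CN^{-2}.$$

*Moreover, let $1\le p<\infty$, and let $g_j$ be functions on intervals $J_j\subset J$ with $\sup|g_j|+\operatorname{Var}_p(g_j)\le1$. Then*

$$\sum_j\Big|\int_{J_j}(\psi_j-S_j)g_j\Big|\le CN^{-2-1/p}. \tag{16}$$

*Proof.* We may assume that $F\ne0$ on $\mathbb B$. Put $k_j=\lfloor\vartheta N\Lambda_j^{1/4}\rfloor$, where $\vartheta^{-1}=3\sum_j\Lambda_j^{1/4}$. If $k_j=0$, let $S_j=0$.

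Otherwise, interpolate $\psi_j$ linearly on $k_j$ equal subintervals of $J$. On each subinterval, add a multiple of the hat function centered at its midpoint, so that the error has mean zero there. The resulting spline $S_j$ is represented on $J$ by at most $2k_j+1\le3k_j$ neurons. The total number of neurons is therefore at most $N$. In both cases,

$$\operatorname{Lip}(S_j)\le C\Lambda_j,\qquad \|\psi_j-S_j\|_{C(J)}\le C\Lambda_j(k_j+1)^{-2}.$$

On a subinterval contained in $J_j$, we may subtract a constant from $g_j$ without changing the integral. By Hölder's inequality, the oscillations of $g_j$ on these subintervals sum to at most $k_j^{1-1/p}$. At most two subintervals are cut by the endpoints of $J_j$. Hence

$$\Big|\int_{J_j}(\psi_j-S_j)g_j\Big|\le C\Lambda_j(k_j+1)^{-2-1/p},$$

and this also holds when $k_j=0$. Finally, for $2\le\nu\le3$,

$$\sum_j\Lambda_j(k_j+1)^{-\nu}\le(\vartheta N)^{-\nu}\sum_j\Lambda_j^{1-\nu/4}\le CN^{-\nu}.$$

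All assertions follow. ∎

### 5.2. Trajectory estimates and sharp rates

**Theorem 5.3 (upper bounds).** *Let Assumption 2.1 hold, and let $P,Q\ge1$.*

*(i) If $f$ and $G$ are $C^\infty$, then $\mathcal E_\infty(P,Q)\le C(P^{-2}+Q^{-2})$.*

*(ii) If $f$ and $G$ are entire and $1\le p<\infty$, then $\mathcal E_p(P,Q)\le C(P^{-2-1/p}+Q^{-2-1/p})$.*

*(iii) If $f$ is entire and both $G$ and $D_xf\,G$ are constant, then $\mathcal E_\infty(P,Q)\le CP^{-3}$.*

*Proof.* The zero networks have bounded error. It therefore suffices to treat large $P$ and, in (i) and (ii), large $Q$.

**Step 1 (stability).** The networks chosen below have uniformly bounded Lipschitz constants on $\mathbb B$. For a true trajectory $\Gamma(t)=(z(t),t)$, put

$$\Delta=\max_{t\le T}\Big|\int_0^te_u(\Gamma)\Big|.$$

As long as $|y-z|\le1$, we have $|y(t)-z(t)|\le\Delta+C\int_0^t|y-z|$. If $\Delta$ is small, Grönwall's inequality and continuity give $|y-z|\le C\Delta$ on $[0,T]$. It remains to estimate $\Delta$.

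**Step 2 (parts (i) and (ii)).** Apply Lemma 5.2 to each component of $f$ with $P$ neurons, and to each entry of $G$ with $\lfloor Q/m\rfloor$ neurons. The resulting networks fit the architecture of Section 2.3. The uniform estimate in Lemma 5.2 proves (i).

For (ii), use directions in $\Xi_{\{0\}}$. By (15), the function $s_j(t)=\xi_j\cdot\Gamma(t)$ is increasing and bi-Lipschitz. Let $F$ be an entry of the $i$th column of $G$. For a component of $f$, take $i=0$ and $u_0=1$. Changing variables gives

$$\int_0^t(F-F_N)(\Gamma)\,u_i=\sum_j\int_{s_j(0)}^{s_j(t)}(\psi_j-S_j)g_j,\qquad g_j=\frac{u_i}{\xi_j\cdot X_u(\Gamma)}\circ s_j^{-1}. \tag{17}$$

The denominator is at least $1/2$, the curve $\Gamma$ is uniformly Lipschitz, and $p$-variation is invariant under monotone reparametrization. Thus $\sup|g_j|+\operatorname{Var}_p(g_j)\le C$, uniformly in $j$, $z_0$ and $u\in\mathcal U_M^p$. Estimate (16) proves (ii).

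**Step 3 (part (iii)).** Represent $G$ exactly with $Q=1$. Let $Z$ be the range of $G$. Since $D_xf$ restricted to $Z$ is constant, $f$ is the sum of a linear map and an entire map invariant under translations by $Z\times\{0\}$. Represent the linear map with two neurons per component. Approximate the other map using directions in $\Xi_Z$.

For these directions, $\xi_j\cdot X_u=\xi_j\cdot X_0$. The functions $g_j$ in (17), with $i=0$, are therefore uniformly Lipschitz for all $u\in\mathcal U_M^\infty$. Estimate (16) with $p=1$ proves (iii). ∎

**Corollary 5.4 (sharp rates).** *Let Assumption 2.1 hold.*

*(i) If $f$ and $G$ are $C^\infty$ and $\mathcal K$ is nonzero at a point of $\mathcal R$, then $\mathcal E_\infty(N,N)\asymp N^{-2}$.*

*(ii) If $f$ and $G$ are entire and $\mathcal K\not\equiv0$, then $\mathcal E_p(N,N)\asymp N^{-2-1/p}$ for every $p\in[1,\infty]$.*

*(iii) If $f$ is entire and not affine, and $G$ is constant, then for every $p\in[1,\infty]$,*

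$$\mathcal E_p(N,N)\asymp\begin{cases}N^{-2-1/p}&\text{if }D_xf\,G\text{ is nonconstant},\\ N^{-3}&\text{if }D_xf\,G\text{ is constant}.\end{cases}$$

*Proof.* A nonzero entire function cannot vanish identically on the open set $\mathcal R$. Parts (i) and (ii) therefore follow from Theorems 4.2 and 5.3. For (iii), use also Remarks 2.3 and 4.4 and the inequality $\mathcal E_p\le\mathcal E_\infty$. ∎

## 6. Benchmark Systems

Consider planar systems with $\dot z_1=z_2$ and a scalar control. For any $T,M>0$ and any compact $K$ with nonempty interior, Corollary 5.4 gives the following exact orders. The first two systems are those simulated in [1], and $\delta>0$ is a damping coefficient.

| System | $\dot z_2$ | Defect | $\mathcal E_1(N,N)$ | $\mathcal E_\infty(N,N)$ |
|---|---|---|---|---|
| Pendulum | $-\sin z_1+u$ | zero | $N^{-3}$ | $N^{-3}$ |
| Duffing oscillator | $z_1-z_1^3-\delta z_2+u$ | zero | $N^{-3}$ | $N^{-3}$ |
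| Van der Pol oscillator | $(1-z_1^2)z_2-z_1+u$ | nonzero | $N^{-3}$ | $N^{-2}$ |
| Pendulum with moving pivot | $-\sin z_1+u\cos z_1$ | nonzero | $N^{-3}$ | $N^{-2}$ |

In the first three rows, $D_xf\,G$ equals $(1,0)$, $(1,-\delta)$ and $(1,1-z_1^2)$, respectively. In the last row, $\mathcal K_{21}(a,a')=(a-a')z_2\cos z_1$.

Assumption 2.1 holds in each case. Both pendulum systems are globally Lipschitz. For the Duffing and Van der Pol oscillators, the respective energies $\mathsf H=z_2^2/2+(z_1^2-1)^2/4$ and $\mathsf H=|z|^2/2$ satisfy $\dot{\mathsf H}\le C(1+\mathsf H)$.

The sinusoidal training controls of [1] have bounded amplitudes and frequencies, so they lie in $\mathcal U_M^1$ for a suitable $M$. On this class, all four systems have the same optimal order. The bracket defect affects the order only when the variation of the controls is allowed to grow.

## 7. Conclusion

For $C^\infty$ systems that satisfy Assumption 2.1 and have nonzero bracket defect somewhere in $\mathcal R$, the exponent $1/2$ in the estimate of [1] can be raised to $2$ and no further, even with unbounded weights. For entire systems of this kind, restricting the controls to bounded $p$-variation raises the optimal exponent by exactly $1/p$. For entire drifts with a constant control operator, the defect decides whether rough controls cost an order of convergence.

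Three questions remain open. We have not determined the rate over bounded controls when $\mathcal K\equiv0$ and $G$ is nonconstant. Our general upper and lower bounds match only when $P$ and $Q$ are comparable. Finally, the upper bounds beyond second order use entire coefficients, and we do not know whether they hold for all smooth systems.

## References

[1] D. P. Jha and R. K. George. Approximation and controllability of nonlinear control-affine systems via semiautonomous neural ordinary differential equations. arXiv:2606.29338, 2026.

[2] Z. Li, K. Liu, L. Liverani and E. Zuazua. Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications. arXiv:2407.17092.

[3] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *Advances in Neural Information Processing Systems* 31, 2018.

[4] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114, 2017.

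[5] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constructive Approximation* 62:441–469, 2025.

[6] J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. arXiv:2012.07205.

[7] A. Álvarez-López, L. Liverani and E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

[8] K. Elamvazhuthi. Quantitative flow approximation properties of narrow neural ODEs. arXiv:2503.04068, 2025.

[9] J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

[10] Z. Li and N. M. Matzakos. Long-time trajectory approximation via SA-NODEs: model predictive and Floquet strategies. arXiv:2608.10738, 2026.

[11] J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Zeitschrift für Angewandte Mathematik und Physik* 38:241–256, 1987.

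[12] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* 45:321–351, 1972.

[13] I. Capuzzo Dolcetta and L. C. Evans. Optimal switching for ordinary differential equations. *SIAM Journal on Control and Optimization* 22:143–161, 1984.

[14] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67:251–282, 1936.
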